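# Quantum Data Compression with Cbits, Qubits and Ebits: Rate Region and Strong Converse for Pure Signals with Encoder Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complete trade-off between classical communication, quantum communication and entanglement for compressing a finite-dimensional memoryless ensemble of pure states, when the encoder (but not the decoder) has quantum side information. The side information may be pure or mixed, and the encoder may be required to keep it or allowed to consume it. The rate region has a single-letter description with a bounded classical auxiliary variable. It is achieved by one-way protocols with shared randomness, and the randomness is unnecessary if the states the encoder keeps are pure. Outside the region the fidelity decays exponentially, even with unlimited classical feedback and catalytic entanglement. This contains the entanglement-assisted compression theorem of Khanian and Winter and answers the three questions they left open. The result extends to blind compression of mixed states. For general mixed targets we determine the region up to an explicit additive term in the entanglement rate.

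## I. Sources, side information and targets

A memoryless source of pure states $\{p(x),\psi_x^A\}$ can be compressed to $S(A)$ qubits per signal [1], and no further [2], [3]. Khanian and Winter [4] gave the encoder, Alice, a pure side information state $\sigma_x^C$ which she must keep, as well as entanglement with the decoder, Bob. Join $x$ and $x'$ whenever $\psi_x\otimes\sigma_x$ and $\psi_{x'}\otimes\sigma_{x'}$ are not orthogonal, and let $Y$ label the connected ("irreducible") components. Their main theorem gives the optimal qubit rate as
$$\tfrac12\big(S(A)+S(A|CY)\big).\tag{1}$$
They also found the qubit–ebit region, and posed three problems:

1. Find the joint trade-off between cbits, qubits and ebits.
2. Find the rate when the side information need not be kept.
3. Decide whether (1), and the rate of [5] for free classical communication, obey strong converses.

Classical communication has been studied at the two extremes of side information. The blind case is treated in [5]. For the visible case, two-resource trade-offs are found in [6], [7], and the three-resource trade-off is due to Abeyesinghe and Hayden [8]. Blind compression of mixed states is solved in [9], [10], and Kuroiwa [11] proved an exponential strong converse for its qubit–ebit region. Hybrid and visible state redistribution are studied in [12], [13]; we compare with [13] in Section V. When entanglement is unlimited, rate-distortion theory gives single-letter formulas for very general tasks [14], [15].

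Here we solve the three problems together, for arbitrary encoder side information. The main new points are the three-resource region between the blind and visible extremes, and a strong converse along its entire boundary.

A *task* is a pair of states $(\rho^{TP},\omega^{ACP})$ such that some channel $T\to AC$ maps $\rho$ to $\omega$. Alice receives $T$, and $P$ is a passive reference. At the end Bob should hold $A$ and Alice should hold $C$. Our main concern is *pure-signal tasks*, in which $P=X$ is classical and
$$\rho=\sum_x p(x)\,\rho_x^T\otimes|x\rangle\langle x|,\qquad \omega=\sum_x p(x)\,\psi_x^A\otimes\sigma_x^C\otimes|x\rangle\langle x|.\tag{2}$$
Here $p(x)>0$, the $\psi_x$ are pure, and $\rho_x,\sigma_x$ may be mixed. The model of [4] has $\rho_x=\psi_x\otimes\sigma_x$ with $\sigma_x$ pure. Taking $C$ trivial lets Alice consume her side information.

We restrict $T$ to the support of $\rho^T$ and fix a purification $|\phi\rangle^{RT}$ of $\rho^T$ with $|R|=|T|$. Its marginal $\varphi:=\phi^R$ is invertible. By Uhlmann's theorem there is a channel $\mathcal P:R\to P$ with $\mathcal P(\phi^{RT})=\rho^{TP}$.

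**Further notation.** All dimensions and alphabets are finite, logarithms are binary, and identity maps are suppressed. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\|\cdot\|$ is the operator norm. For positive operators, $D(a\|b)=\operatorname{Tr}a(\log a-\log b)$. For a vector $|\xi\rangle$, normalised or not, we write $\xi=|\xi\rangle\langle\xi|$ and indicate marginals by superscripts. Weak monotonicity is the inequality $S(A|U)+S(A|V)\ge0$ for disjoint systems $A,U,V$.

## II. Compression with three resources

A protocol of block length $n$ starts from $\rho^{\otimes n}$ and a shared pure state of Schmidt rank $K$. It has finitely many rounds. In each round Alice applies an instrument and sends Bob its outcome together with a quantum register. Bob then applies an instrument and sends Alice its outcome. The instruments may depend on earlier messages, while the alphabets and dimensions are fixed in advance.

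Finally Alice outputs $C^nA_0$ and Bob outputs $A^nB_0$, where $A_0B_0$ should hold a maximally entangled state $\Phi_L$ of rank $L$. If $\xi_{\rm out}$ is the final state, including $P^n$, the fidelity of the protocol is
$$F=F\big(\xi_{\rm out},\,\omega^{\otimes n}\otimes\Phi_L\big).$$

Let $2^{nc}$ be the product of the sizes of Alice's alphabets, and $2^{nq}$ the product of the dimensions of the registers she sends. Put $e=\frac1n\log(K/L)$, which may be negative. These are the cbit, qubit and net ebit rates. Bob's messages are free, so shared randomness is free as well.

A triple $(c,q,e)$ is *achievable* if there are protocols with $F\to1$ whose rates have upper limits at most $c,q,e$. We abbreviate
$$v(c,q,e)=(v_1,v_2,v_3):=(c+2q,\ q+e,\ c+q+e).$$
The codes of [4] are the protocols with one round, no classical messages and $L=1$.

## III. Optimal rates

Two definitions are needed to state the result.

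**Definition 1.** A state $\tau^{RAC}$ is *admissible* if $\tau^R=\varphi$ and $\mathcal P(\tau)=\omega$. A *decomposition* is a state $\tau^{RACZ}=\sum_z r(z)\,\tau_z^{RAC}\otimes|z\rangle\langle z|$ whose marginal on $RAC$ is admissible. The set $\mathcal R$ consists of all $(c,q,e)$ with $c,q\ge0$ such that, for some decomposition,
$$\begin{aligned}c+2q&\ge I(R:AZ)_\tau,\\ q+e&\ge S(A|Z)_\tau,\\ c+q+e&\ge I(R:Z)_\tau+S(A|Z)_\tau.\end{aligned}\tag{3}$$
We write $f(\tau)=(f_1,f_2,f_3)$ for the three right-hand sides. For a probability vector $\lambda\in\mathbb R^3$, we put $\mu(\lambda)=\min_\tau\lambda\cdot f(\tau)$.

Purify each $\tau_z$ with a system $W$. There are unique operators $K_z:T\to ACW$ with
$$K_z|\phi\rangle=\sqrt{r(z)}\,|\tau_z\rangle,\tag{4}$$
and $\tau^R=\varphi$ is equivalent to $\sum_zK_z^\dagger K_z=\mathbb 1$. Decompositions thus correspond to instruments that perform the task on a single copy.

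Let $d=|R||A||C|$. The points $(\theta,S(A)_\theta,S(R)_\theta,S(RA)_\theta)$, with $\theta$ a state on $RAC$, form a compact set of affine dimension at most $d^2+2$. The vectors $f(\tau)$ are an affine image of the part of its convex hull whose first entry is admissible. Hence they form a compact convex set, and by Carathéodory's theorem $|Z|\le d^2+3$ suffices.

**Definition 2.** Fix a channel $\mathcal X:R\to XR'$ whose output $X$ is classical. For a state $\theta^{RAC}$, let
$$\Delta(\theta)=S(A|X)+S(A|CR'X),$$
evaluated on $\mathcal X(\theta)$. The *defect* $\delta$ is the maximum of $\Delta$ over admissible states. The task is *conditionally pure* if $\delta=0$ for some choice of $\mathcal X$.

The function $\Delta$ is continuous and concave. It is non-negative by weak monotonicity, applied for each value of $X$. Every pure-signal task is conditionally pure: take $\mathcal X=\mathcal P$ with $R'$ trivial, and both terms vanish on admissible states.

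**Theorem 3.** *Consider any task, and any $\mathcal X$ with defect $\delta$.*

*(a) Every triple in $\mathcal R$ is achievable by one-way protocols using EPR pairs and shared randomness. For a pure-signal task with pure $\sigma_x$, or with trivial $C$, the randomness is not needed.*

*(b) For every probability vector $\lambda$ and every $\eta>0$ there is $\alpha>0$ such that every protocol, of any block length $n$, satisfies*
$$\lambda\cdot v(c,q,e+\delta)\le\mu(\lambda)-\eta\quad\Longrightarrow\quad F\le2^{-\alpha n}.$$

*In particular, for conditionally pure tasks, and so for all pure-signal tasks, the rate region is $\mathcal R$ and the fidelity decays exponentially outside it.*

The last sentence follows from (a) and (b). If $c,q\ge0$ and $(c,q,e)\notin\mathcal R$, then $v$ lies outside the closed convex set $\{f(\tau)\}+\mathbb R^3_{\ge0}$. Separation gives a probability vector $\lambda$ with $\lambda\cdot v<\mu(\lambda)$.

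Part (b) also covers unlimited resources, since $\lambda=(1,0,0)$ puts no restriction on $e$ and $\lambda=(0,1,0)$ puts none on $c$. We prove (a) now, and (b) after two lemmas.

*Proof of (a).* We use two known coding theorems.

* *Instrument compression* [16], [17, Sec. 2.5]. Given (4), shared randomness and $nI(R:Z)+o(n)$ forward cbits suffice to turn $\phi^{\otimes n}$ into $\big(\sum_zr(z)\,\tau_z^{RACW}\otimes|zz\rangle\langle zz|\big)^{\otimes n}$, with trace distance error $o(1)$. Alice holds $ACW$, and each party holds one copy of $Z$.
* *State splitting* [18]. If Alice holds the systems $AU$ of $n$ copies of a pure state on $RAU$, she can transfer $A^n$ to Bob with error $o(1)$. This takes $\frac n2I(R:A)+o(n)$ qubits and $\frac n2I(A:U)+o(n)$ ebits.

Apply the first protocol. Then, for each $z$, apply the second with $U=CW$ to the roughly $nr(z)$ positions with outcome $z$. Since $I(R:A)+I(A:U)=2S(A)$ for pure states, this achieves
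$$c_0=I(R:Z),\qquad q_0=\tfrac12I(R:A|Z),\qquad e_0=S(A|Z)-q_0.$$
Note that $v(c_0,q_0,e_0)=f(\tau)$. Now let $(c,q,e)$ satisfy (3).

If $q\le q_0$, teleport qubits at rate $q_0-q$. The rates become $(c_0+2(q_0-q),\,q,\,e_0+q_0-q)$. These are at most $(c,q,e)$ by the first two inequalities in (3).

If $q>q_0$, put $s=\frac12\max\{0,c_0-c\}$ and send cbits at rate $2s$ by dense coding. The rates become $(c_0-2s,\,q_0+s,\,e_0+s)$, and $q_0+s\le q$ by the first inequality. Use the remaining qubits to distribute EPR pairs. The net ebit rate is then $q_0+e_0+2s-q$. This is at most $e$, by the second inequality if $s=0$ and by the third if $s>0$.

Finally, suppose the target given $x^n$ is pure. Then $F=\sum p(x^n)\sqrt{o_{x^n}}$, where $o_{x^n}$ is the overlap of the output with that target. The average $\sum p(x^n)o_{x^n}$ lies between $F^2$ and $F$, and is affine in the protocol. We may therefore fix the shared randomness to its best value. ∎

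For the converse, we multiply the output of a protocol by a tensor power of an operator close to the identity. If the fidelity is not too small, this makes the average single-copy marginal almost correct. The operator is not local, so we measure resources by norms that it can increase only slightly.

This is a change of measure in the spirit of Tyagi and Watanabe [19]. Beigi and Tomamichel [20] control non-local operators by expanding them in product operators, as we do. Kuroiwa [11] bounds the fidelity using near-identity product operators, and tilted states also appear in [21]. The auxiliary variable in Lemma 5 follows [6]–[8].

**Definition 4.** Let $\mathsf A$ and $\mathsf B$ denote everything held by Alice and by Bob, and put $\varphi_n=\varphi^{\otimes n}$. Consider a finite family $\xi=(|\xi_m\rangle)_m$ of vectors in $R^n\mathsf{AB}$. Write $|\xi_m\rangle=V_m|\phi\rangle^{\otimes n}$ with a unique $V_m:T^n\to\mathsf{AB}$. Define
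$$\begin{aligned}
\nu_0(\xi)^2&=\inf\Big\{s:\ \sum_m\xi_m^{R^n}\le s\,\varphi_n\Big\},\\
\nu_1(\xi)^2&=\inf\Big\{\sum_m\operatorname{Tr}\beta_m:\ \xi_m^{R^n\mathsf B}\le\varphi_n\otimes\beta_m\ \ \forall m\Big\},\\
\nu_2(\xi)^2&=\sum_m\Big(\operatorname{Tr}\sqrt{\xi_m^{\mathsf B}}\Big)^2,\\
\nu_3(\xi)^2&=\inf\Big\{\sum_m\operatorname{Tr}\gamma_m:\ V_mV_m^\dagger\le\mathbb 1^{\mathsf A}\otimes\gamma_m\ \ \forall m\Big\}.
\end{aligned}$$
The family is *normalised* if $\sum_m\langle\xi_m|\xi_m\rangle=1$. In that case we identify it with the state $\sum_m\xi_m\otimes|m\rangle\langle m|^M$.

For a single-copy state $\theta^{RAC}$, define the continuous functions
$$g_1(\theta)=D(\theta^{RA}\|\varphi\otimes\theta^A),\qquad g_2(\theta)=S(A)_\theta-\Delta(\theta),\qquad g_3(\theta)=D(\theta^R\|\varphi)+g_2(\theta).$$

**Lemma 5.** *The following statements hold.*

1. *Each $\nu_k$ is absolutely homogeneous and satisfies the triangle inequality.*
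2. *For a product unitary $U=U_{R^n}\otimes U_{\mathsf A}\otimes U_{\mathsf B}$, we have $\nu_k(U\xi)\le\kappa\,\nu_k(\xi)$, where $\kappa=\|\varphi_n^{-1/2}U_{R^n}\varphi_n^{1/2}\|$.*
3. *Every protocol yields a family with $\mathsf A=C^nW_A$ and $\mathsf B=A^nW_B$ such that*
$$\mathcal P^{\otimes n}\Big(\sum_m\xi_m^{R^nA^nC^n}\Big)=\langle\Phi_L|\xi_{\rm out}|\Phi_L\rangle,\qquad \nu_k(\xi)^2\le2^{nv_k}\quad(k=0,1,2,3),$$
*where $v_0:=0$.*
4. *Every normalised family satisfies*
$$\begin{aligned}D(\xi^{R^n}\|\varphi_n)&\le2\log\nu_0,\\ D(\xi^{R^n\mathsf BM}\|\varphi_n\otimes\xi^{\mathsf BM})&\le2\log\nu_1,\\ S(\mathsf B|M)&\le2\log\nu_2,\\ D(\xi^{R^nM}\|\varphi_n\otimes\xi^M)+S(\mathsf B|M)&\le2\log\nu_3.\end{aligned}$$
5. *For a normalised family with $\mathsf A=C^nW_A$ and $\mathsf B=A^nW_B$, put $\bar\theta=\frac1n\sum_i\xi^{R_iA_iC_i}$. Then $D(\bar\theta^R\|\varphi)\le\frac2n\log\nu_0$. Moreover, there is a finite ensemble $\{r(z),\theta_z\}$ with average $\bar\theta$ such that*
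$$\sum_zr(z)\,g_k(\theta_z)\le\tfrac2n\log\nu_k\qquad(k=1,2,3).$$

*Proof.* **1.** Homogeneity is immediate. For vectors or operators $a,b$ and $0<s<1$,
$$(a+b)(a+b)^\dagger\le\frac{aa^\dagger}{s}+\frac{bb^\dagger}{1-s}.$$
For $k=0,1,3$ this gives $\nu_k(\xi+\xi')^2\le\nu_k(\xi)^2/s+\nu_k(\xi')^2/(1-s)$. The infimum over $s$ is $(\nu_k(\xi)+\nu_k(\xi'))^2$.

For $k=2$, note that $\operatorname{Tr}\sqrt{\xi_m^{\mathsf B}}$ is the trace norm of $|\xi_m\rangle$ viewed as a matrix across the cut $R^n\mathsf A:\mathsf B$. Now use Minkowski's inequality.

**2.** We have $U_{R^n}\varphi_nU_{R^n}^\dagger\le\kappa^2\varphi_n$, which settles $k=0,1$. The value of $\nu_2$ is unchanged, and $\kappa\ge1$ because it is the norm of an operator similar to a unitary.

For $k=3$, let $O$ be the transpose of $\varphi_n^{-1/2}U_{R^n}\varphi_n^{1/2}$ in the Schmidt bases, acting on $T^n$. Then $U_{R^n}|\phi\rangle^{\otimes n}=O|\phi\rangle^{\otimes n}$. So $V_m$ becomes $(U_{\mathsf A}\otimes U_{\mathsf B})V_mO$, and the claim follows from $OO^\dagger\le\kappa^2\mathbb 1$.

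**3.** Run the protocol on $|\phi\rangle^{\otimes n}$ and let each party keep its environments. Every instrument then has one operator $E_j$ per outcome, with $\sum_jE_j^\dagger E_j=\mathbb 1$. Let $|\xi_m\rangle$ be the unnormalised vector belonging to the transcript $m$. At all times $\sum_m\xi_m^{R^n}=\varphi_n$.

We track feasible $\beta_m$ and $\gamma_m$. Initially, take $\beta$ to be Bob's marginal of the shared state, and $\gamma$ its support projector. Their traces are $1$ and $K$.

* *Alice's instrument.* The marginal on $R^n\mathsf B$ of each new branch is dominated by that of its parent. Also $E_jE_j^\dagger\le\mathbb 1$. So each branch can inherit $\beta_m$ and $\gamma_m$, and both total traces are multiplied by the alphabet size.
* *Sending a register $Q$.* Since $\xi_m^{R^n\mathsf BQ}\le|Q|\,\xi_m^{R^n\mathsf B}\otimes\mathbb 1^Q$, we may replace $\beta_m$ by $|Q|\,\beta_m\otimes\mathbb 1^Q$. We replace $\gamma_m$ by $\gamma_m\otimes\mathbb 1^Q$. The traces are multiplied by $|Q|^2$ and $|Q|$, respectively.
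* *Bob's instrument.* Use $E_j\beta_mE_j^\dagger$ and $E_j\gamma_mE_j^\dagger$. The total traces do not change.

The final total traces are $2^{n(c+2q)}$ and $K2^{n(c+q)}$. Each branch has Schmidt rank at most $K2^{nq}$ between Bob and the rest. By Cauchy–Schwarz, $\nu_2^2\le K2^{nq}$.

Now apply $\langle\Phi_L|^{A_0B_0}$ to every branch. This gives the required family. All marginals on the remaining systems decrease in the operator order. Hence $\nu_0\le1$, and $\operatorname{Tr}_{B_0}\beta_m$ is feasible for $\nu_1$. For $\nu_3$, use
$$\langle\Phi_L|\,\mathbb 1^{A_0}\otimes\gamma_m\,|\Phi_L\rangle=\tfrac1L\operatorname{Tr}_{B_0}\gamma_m.$$
As a matrix, each new vector is $L^{-1/2}$ times the sum of the $L$ diagonal blocks of the old one. Taking this sum does not increase the trace norm, so $\nu_2^2\le K2^{nq}/L$.

**4.** Operator monotonicity of the logarithm gives the first bound. It also gives
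$$D(\xi^{R^n\mathsf BM}\|\varphi_n\otimes\beta)\le\log\sum_m\operatorname{Tr}\beta_m,$$
where $\beta$ is the state proportional to $\sum_m\beta_m\otimes|m\rangle\langle m|$. Replacing $\beta$ by $\xi^{\mathsf BM}$ lowers the left side by $D(\xi^{\mathsf BM}\|\beta)\ge0$. This proves the second bound.

Put $w_m=\langle\xi_m|\xi_m\rangle$. The third bound follows from $S(\sigma)\le2\log\operatorname{Tr}\sqrt\sigma$ applied to $\xi_m^{\mathsf B}/w_m$, and concavity of the logarithm.

For the fourth, we may take each feasible $\gamma_m$ invertible. Let it have eigenvalues $\gamma_{mb}$ and eigenvectors $|b_m\rangle$. Put
$$\chi_{mb}=\langle b_m|\xi_m^{R^n\mathsf B}|b_m\rangle,\qquad \pi_{mb}=\operatorname{Tr}\chi_{mb}.$$
Feasibility is equivalent to $V_m^\dagger(\mathbb 1\otimes\gamma_m^{-1})V_m\le\mathbb 1$. Applying the positive map $E\mapsto\operatorname{Tr}_{T^n}(E\,\phi^{\otimes n})$ gives $\sum_b\chi_{mb}/\gamma_{mb}\le\varphi_n$.

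The relative entropy is decreasing in its second argument, jointly convex and homogeneous. Therefore
$$D(\xi^{R^nM}\|\varphi_n\otimes\xi^M)\le\sum_{m,b}D\Big(\chi_{mb}\,\Big\|\,\frac{w_m}{\gamma_{mb}}\chi_{mb}\Big)=\sum_{m,b}\pi_{mb}\log\frac{\gamma_{mb}}{w_m}.$$
Measuring in a basis does not decrease the entropy, so $S(\mathsf B|M)\le\sum\pi_{mb}\log(w_m/\pi_{mb})$. The two bounds add up to
$$\sum_{m,b}\pi_{mb}\log\frac{\gamma_{mb}}{\pi_{mb}}\le\log\sum_m\operatorname{Tr}\gamma_m.$$

**5.** Convexity and subadditivity of the entropy give $nD(\bar\theta^R\|\varphi)\le D(\xi^{R^n}\|\varphi_n)$, so the first claim follows from part 4.

Apply $\mathcal X$ to $R_1,\dots,R_{i-1}$ and set $Z_i=(M,X^{i-1})$. Choose $i$ uniformly, put $Z=(i,Z_i)$, and let $\theta_z$ be the conditional state of $R_iA_iC_i$. This ensemble has average $\bar\theta$. By the chain rule and data processing,
$$\begin{aligned}D(\xi^{R^n\mathsf BM}\|\varphi_n\otimes\xi^{\mathsf BM})&=\sum_i\big[-S(R_i|R^{i-1}\mathsf BM)-\operatorname{Tr}\xi^{R_i}\log\varphi\big]\\&\ge\sum_i\big[-S(R_i|A_iZ_i)-\operatorname{Tr}\xi^{R_i}\log\varphi\big]\\&=n\sum_zr(z)\,g_1(\theta_z).\end{aligned}$$
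The same calculation without $\mathsf B$ and $A_i$ gives
$$D(\xi^{R^nM}\|\varphi_n\otimes\xi^M)\ge n\sum_zr(z)\,D(\theta_z^R\|\varphi).$$

Next, apply $\mathcal X$ to all $n$ reference systems. Then
$$\begin{aligned}S(\mathsf B|M)&=\sum_iI(X_i:\mathsf B|Z_i)+S(W_B|X^nM)+\sum_iS(A_i|A^{i-1}W_BX^nM)\\&\ge\sum_i\big[I(X_i:A_i|Z_i)-S(A_i|C_iR_i'X_iZ_i)\big]\\&=n\sum_zr(z)\,g_2(\theta_z).\end{aligned}$$
In the inequality, the first sum is bounded by data processing. The middle term is non-negative because $X^nM$ is classical. For the last sum, fix the values of $X_i$ and $Z_i$, and apply weak monotonicity to the three systems $A_i$, $A^{i-1}W_BX_{i+1}\cdots X_n$ and $C_iR'_i$.

These three estimates and part 4 prove the claim. ∎

The next lemma supplies the observable by which we tilt. Write $g=(g_1,g_2,g_3)$ and $\mu'=\mu(\lambda)-(\lambda_2+\lambda_3)\delta$.

**Lemma 6.** *For every $\eta>0$ there are Hermitian operators $H$ on $ACP$ and $J$ on $R$, with $\operatorname{Tr}\omega H=\operatorname{Tr}\varphi J=0$, such that all states $\theta^{RAC}$ satisfy*
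$$\lambda\cdot g(\theta)+\operatorname{Tr}\mathcal P(\theta)H+\operatorname{Tr}\theta^RJ\ge\mu'-\eta/2.\tag{5}$$

*Proof.* Suppose an ensemble $\{r(z),\theta_z\}$ has admissible average, so that it defines a decomposition. By concavity, $\sum_zr(z)\Delta(\theta_z)\le\delta$. Hence
$$\sum_zr(z)g_1(\theta_z)=f_1,\qquad \sum_zr(z)g_k(\theta_z)\ge f_k-\delta\quad(k=2,3),$$
and so $\sum_zr(z)\,\lambda\cdot g(\theta_z)\ge\mu'$.

Consequently the closed convex set
$$\mathcal K=\operatorname{conv}\big\{(\mathcal P(\theta)-\omega,\ \theta^R-\varphi,\ \lambda\cdot g(\theta))\big\}+\{(0,0,s):s\ge0\}$$
does not contain $(0,0,\mu'-\eta/2)$. Strict separation gives Hermitian $H,J$ and a real number $a$ such that
$$\operatorname{Tr}y_1H+\operatorname{Tr}y_2J+as>a(\mu'-\eta/2)\quad\text{for all }(y_1,y_2,s)\in\mathcal K.$$
An admissible state exists, so $(0,0,s)\in\mathcal K$ for all large $s$. This forces $a>0$. Divide by $a$, and shift $H$ and $J$ by multiples of the identity to make their means zero. ∎

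*Proof of Theorem 3(b).* The hypothesis says that the rate vector $v=v(c,q,e)$ satisfies $\lambda\cdot v\le\mu'-\eta$. Take $H,J$ from Lemma 6 and define
$$h=\max\{1,\|H\|\},\qquad b=d^2h\,\|\varphi^{-1/2}\|,\qquad\varepsilon=3bt+5h^2t^2.$$
Fix $0<t\le1/(2h)$ so small that
$$\varepsilon+5h^2t+\|J\|\sqrt{2\varepsilon}<\eta/2.\tag{6}$$
This choice depends neither on $n$ nor on the protocol. We show that $\alpha=t^2$ works. Suppose instead that $F>2^{-nt^2}$.

*The tilted family.* Put $G=\mathbb 1-tH$ and $\tilde G=\mathcal P^\dagger(G)=\mathbb 1-t\,\mathcal P^\dagger(H)$. Both are positive definite, because $\|\mathcal P^\dagger(H)\|\le h$. Take the family $\xi$ from part 3 of Lemma 5, and let
$$N=\sum_m\langle\xi_m|\tilde G^{\otimes n}|\xi_m\rangle=\operatorname{Tr}\xi_{\rm out}(G^{\otimes n}\otimes\Phi_L).$$

Measure the output and the target in an eigenbasis of $G^{\otimes n}$, and measure $A_0B_0$ with $\{\Phi_L,\mathbb 1-\Phi_L\}$. Monotonicity of the fidelity and Cauchy–Schwarz give Alberti's bound [22],
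$$F^2\le N\,(\operatorname{Tr}\omega G^{-1})^n.$$
For $|y|\le\frac12$ we have $(1-y)^{-1}\le1+y+2y^2$. Since $\operatorname{Tr}\omega H=0$, it follows that $\operatorname{Tr}\omega G^{-1}\le1+2h^2t^2\le2^{3h^2t^2}$. Hence
$$N\ge2^{-5nh^2t^2}.\tag{7}$$
Define the normalised family $\zeta=N^{-1/2}(\tilde G^{1/2})^{\otimes n}\xi$, and let $\bar\theta$ be its average single-copy marginal.

*The mean of $H$ is small.* Jensen's inequality and $\sum_m\langle\xi_m|\xi_m\rangle\le1$ give
$$-n\operatorname{Tr}\bar\theta\log\tilde G\le\log\operatorname{Tr}\zeta\,(\tilde G^{-1})^{\otimes n}\le-\log N.$$
Using $-\log(1-y)\ge y/\ln2$ and (7), we obtain
$$\operatorname{Tr}\mathcal P(\bar\theta)H\le5h^2t.\tag{8}$$

*The norms grow slowly.* Tensor products of Weyl unitaries on $R$, $A$ and $C$ form an orthogonal operator basis $U_1,\dots,U_{d^2}$. Expand
$$\tilde G^{1/2}=\mathbb 1+\sum_ju_jU_j,\qquad|u_j|\le\|\tilde G^{1/2}-\mathbb 1\|\le th.$$
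When $U_j$ acts on one copy, the constant in part 2 of Lemma 5 satisfies $\kappa\le\|\varphi^{-1/2}\|$. By parts 1 and 2, applying $\tilde G^{1/2}$ to one copy multiplies each $\nu_k$ by at most $1+bt$. Doing this for all $n$ copies and using (7),
$$\tfrac2n\log\nu_k(\zeta)\le v_k+2\log(1+bt)+5h^2t^2\le v_k+\varepsilon\qquad(k=0,1,2,3).\tag{9}$$

*Conclusion.* Apply part 5 of Lemma 5 to $\zeta$. By (9), $D(\bar\theta^R\|\varphi)\le\varepsilon$. Pinsker's inequality and $\operatorname{Tr}\varphi J=0$ then give $\operatorname{Tr}\bar\theta^RJ\le\|J\|\sqrt{2\varepsilon}$.

We also obtain an ensemble with average $\bar\theta$ and $\sum_zr(z)\,\lambda\cdot g(\theta_z)\le\lambda\cdot v+\varepsilon$. Average (5) over this ensemble, and use (8) and (6):
$$\mu'-\eta/2\le\lambda\cdot v+\varepsilon+5h^2t+\|J\|\sqrt{2\varepsilon}<\lambda\cdot v+\eta/2.$$
This contradicts $\lambda\cdot v\le\mu'-\eta$. ∎

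## IV. Explicit rate regions

We now evaluate $\mathcal R$, first when the side information is kept and then when it may be consumed.

**Definition 7.** A source $\rho=\omega^{ACP}$ is *rigid* if the support of $\omega^{AC}$ splits into orthogonal subspaces, with projectors $\Pi_y$, such that:

* $\omega$ commutes with every $\Pi_y$;
* on that support, every Kraus operator of a channel on $AC$ preserving $\omega$ is a linear combination of the $\Pi_y$.

We write $Y$ for the outcome of the measurement $\{\Pi_y\}$, and $p(y)$ for its distribution.

Every ensemble of pure states $\Psi_x^{AC}$, product or entangled, is rigid, with $Y$ labelling its irreducible components (compare [5]). Indeed, the Kraus operators of a preserving channel satisfy $E_j|\Psi_x\rangle=k_j(x)|\Psi_x\rangle$, for unit vectors $k(x)=(k_j(x))_j$. Trace preservation gives
$$\langle\Psi_x|\Psi_{x'}\rangle=\langle\Psi_x|\Psi_{x'}\rangle\,\langle k(x)|k(x')\rangle.$$
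So $k(x)=k(x')$ for non-orthogonal states, and $k$ is constant on each component. In particular, the sources of [4] are rigid.

**Theorem 8.** *For a rigid source, a triple with $c,q\ge0$ is achievable if and only if there is a random variable $Z$, generated from $Y$ by a classical channel, such that*
$$\begin{aligned}c+2q&\ge I(Y:Z)+S(A|Z)+S(A|CY),\\ q+e&\ge S(A|Z),\\ c+q+e&\ge I(Y:Z)+S(A|Z).\end{aligned}\tag{10}$$
*Outside this region the fidelity decays exponentially.*

*Proof.* Put $|\phi_y\rangle=\Pi_y|\phi\rangle/\sqrt{p(y)}$. These states have orthogonal supports on $AC$. They also have orthogonal supports on $R$, because $\omega^{AC}$ commutes with the $\Pi_y$. By (4) and rigidity, every decomposition has the form
$$|\tau_z\rangle=\sum_y\sqrt{p(y|z)}\,|\phi_y\rangle^{RAC}|w_{yz}\rangle^W,$$
for a channel $p(z|y)$ and unit vectors $|w_{yz}\rangle$. Conversely, every such choice is a decomposition, since $\omega$ commutes with the $\Pi_y$.

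Let $\mathcal X$ measure $y$ projectively on $R$ and retain the measured system as $R'$. On any admissible state, this leaves $R'AC$ in the pure state $\phi_y$. Hence $\delta=0$, and Theorem 3 applies.

Orthogonality of the supports gives
$$I(R:Z)=I(Y:Z),\qquad \tau_z^A=\sum_yp(y|z)\,\phi_y^A,\qquad S(R)=S(Y)+S(AC|Y).$$
This identifies $f_2$ and $f_3$. Moreover $\tau_z^{CW}=\sum_yp(y|z)\,\phi_y^C\otimes w_{yz}$, so
$$S(RA|Z)=S(CW|Z)\le S(Y|Z)+S(C|Y),$$
with equality for $|w_{yz}\rangle=|y\rangle$. Substituting into $f_1=S(R)+S(A|Z)-S(RA|Z)$ gives the first line of (10). ∎

By data processing, $I(Y:Z)+S(A|Z)\ge S(A)$, with equality for constant $Z$. At $c=0$, therefore, (10) reduces to
$$q\ge\tfrac12\big(S(A)+S(A|CY)\big),\qquad q+e\ge S(A).$$
This is the region of [4], now with an exponential strong converse. With unlimited cbits the best choice is $Z=Y$, and $S(A|Y)$ is the strong converse threshold for $q+e$.

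Now let Alice receive the pure states $\psi_x\otimes\sigma_x$, with nothing to keep. Write $S_0=S(\rho^T)$. Let $\Psi$ be the Gram matrix with entries $\langle\psi_x|\psi_{x'}\rangle$, and let $\circ$ denote the entrywise product.

**Theorem 9.** *When pure side information may be consumed, a triple with $c,q\ge0$ is achievable if and only if there are a distribution $r(z)$ and density matrices $\Gamma_z$, with rows and columns labelled by $x$, such that*
$$\sum_zr(z)\,\Gamma_z(x,x')=\sqrt{p(x)p(x')}\,\langle\sigma_x|\sigma_{x'}\rangle\quad\text{whenever }\langle\psi_x|\psi_{x'}\rangle\ne0,\tag{11}$$
*and*
$$\begin{aligned}c+2q&\ge S_0+\bar S-\sum_zr(z)\,S(\Gamma_z),\\ q+e&\ge\bar S,\\ c+q+e&\ge S_0+\bar S-\sum_zr(z)\,S(\Gamma_z\circ\Psi),\end{aligned}$$
*where $\bar S=\sum_zr(z)\,S\big(\sum_x\Gamma_z(x,x)\psi_x\big)$. Outside this region the fidelity decays exponentially.*

*Proof.* The targets are pure, so the operators in (4) act as $K_z|\psi_x\rangle|\sigma_x\rangle=|\psi_x\rangle|w_{xz}\rangle$, with unnormalised vectors $|w_{xz}\rangle$. Define $\Gamma_z$ by
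$$r(z)\,\Gamma_z(x,x')=\sqrt{p(x)p(x')}\,\langle w_{xz}|w_{x'z}\rangle.$$
An isometry $\sum_zK_z\otimes|z\rangle$ with this action exists exactly when inner products are preserved, and this is condition (11). Every positive semidefinite matrix is a Gram matrix, so all solutions of (11) occur.

We have $\tau_z^A=\sum_x\Gamma_z(x,x)\psi_x$. The states $\tau_z^W$ and $\tau_z^{AW}$ have the same non-zero spectra as $\Gamma_z$ and $\Gamma_z\circ\Psi$, respectively. Since $\tau_z^{RAW}$ is pure,
$$S(RA)_{\tau_z}=S(\Gamma_z),\qquad S(R)_{\tau_z}=S(\Gamma_z\circ\Psi).$$
Insert these values and $S(R)=S_0$ into Theorem 3. ∎

## V. Discussion

We begin with the two extreme cases. For blind compression the signals need not be pure. The Koashi–Imoto theorem [9], [23] (see also [10]) states that any source $\omega^{AP}$ can be written, on the support of $\omega^A$, as
$$\omega=\bigoplus_yp(y)\,\omega_y^{Q_yP}\otimes\eta_y^{N_y},$$
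where every Kraus operator of a channel preserving $\omega$ has the form $\bigoplus_y\mathbb 1^{Q_y}\otimes M_y$. Deleting the systems $N_y$ gives the *reduced source*.

**Corollary 10.** *For blind compression of any state $\omega^{AP}$, the rate region consists of the triples with $c,q\ge0$ and*
$$c+2q\ge2S(A)-S(Y),\qquad q+e\ge S(A)-S(Y),\qquad c+q+e\ge S(A),$$
*with entropies evaluated on the reduced source. Each inequality holds with an exponential strong converse.*

*Proof.* The channels that measure $y$ and then delete or attach $\eta_y$ convert the two sources into each other. Composing a protocol with them preserves its rates and does not lower its fidelity. So it suffices to treat the reduced source.

Let $E$ be a Kraus operator of a channel preserving the reduced source. Deleting $N_y$, applying this channel and attaching again preserves $\omega$. The composite has Kraus operators proportional to $\Pi_{y'}E\Pi_y\otimes|k'\rangle\langle k|$. By the Koashi–Imoto theorem, $\Pi_{y'}E\Pi_y$ vanishes for $y'\ne y$ and is a multiple of $\Pi_y$ otherwise. So the reduced source is rigid.

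Since $Y$ can be read from $A$, we have $I(Y:Z)+S(A|Z)=S(A)$ for every $Z$. The smallest value of $S(A|Z)$ is $S(A|Y)=S(A)-S(Y)$, attained at $Z=Y$. Now apply Theorem 8. ∎

For one-way codes with $c=0$ and $L=1$, this is Kuroiwa's theorem [11]. The second inequality gives the strong converse for the setting of [5], as asked in [4].

**Corollary 11.** *For visible compression of pure states, a triple with $c,q\ge0$ is achievable if and only if some $Z$ generated from $X$ satisfies*
$$q+e\ge S(A|Z),\qquad c+q+\min\{q,e\}\ge I(X:Z)+S(A|Z).$$
*Otherwise the fidelity decays exponentially.*

This is Theorem 8 with $\sigma_x=|x\rangle\langle x|$ and $Y=X$. The visible trade-offs of [6]–[8] therefore obey strong converses, and are not improved by classical feedback or catalytic entanglement.

For this case, [13] proves strong converses for the three inequalities $c+2q\ge S(A)$, $q+e\ge0$ and $c+q+e\ge S(A)$, within a model that also allows decoder side information. They correspond to the three coordinate vectors $\lambda$ in Theorem 3. Proposition 21 of [13], derived there from [12], also asserts that these inequalities are sufficient. Corollary 11 shows that in general they are not. For two distinct non-orthogonal states, the triple $(S(A),0,0)$ satisfies all three. But $q+e=0$ forces $Z$ to determine $X$, so $c\ge S(X)>S(A)$, in agreement with [6].

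Between the extremes, keeping the side information has a price even when cbits are free. Take two equiprobable signals with real overlaps $\langle\psi_0|\psi_1\rangle=a$ and $\langle\sigma_0|\sigma_1\rangle=s$, both in $(0,1)$. With $h_2$ the binary entropy, the function
$$\mathcal E(u)=h_2\Big(\frac{1+\sqrt{1-u^2}}2\Big)$$
is convex and strictly increasing on $[0,1]$ [24]. If $\sigma_x$ is kept, the source is irreducible, and the least $q+e$ is $S(A)=\mathcal E(\sqrt{1-a^2})$. If it may be consumed, the least $q+e$ is $\mathcal E(s\sqrt{1-a^2})$.

To verify the second value, note that in Theorem 9
$$\bar S=\sum_zr(z)\,\mathcal E\Big(2\sqrt{(1-a^2)\,\Gamma_z(0,0)\,\Gamma_z(1,1)}\Big).$$
Positivity gives $\sqrt{\Gamma_z(0,0)\Gamma_z(1,1)}\ge|\Gamma_z(0,1)|$, and by (11) the average of the right side is at least $s/2$. Convexity gives the lower bound. It is attained by the two pure density matrices with off-diagonal entry $s/2$, taken with equal weights.

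Three questions remain. First, for tasks that are not conditionally pure, such as general visible compression of mixed states, Theorem 3 locates the region only up to $\delta$ in the ebit rate. With unlimited entanglement and $c=0$ it still gives the exact qubit rate $\frac12\min_\tau I(R:A)_\tau$ and a strong converse. Secondly, our exponent $\alpha$ comes from a separation argument, and we have not determined its optimal value. Thirdly, the proof does not cover side information at the decoder.
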